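# Nonlinear Dynamics with Moving Zeros and the BiLipREN: Approximation Limits of Linear All-Pass Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BiLipREN framework represents non-minimum-phase dynamics by composing causal bi-Lipschitz layers with linear all-pass layers. We ask which nonlinear plants such cascades can approximate, uniformly in time and over bounded inputs. We study square, contracting, $C^2$ discrete-time plants, along periodic inputs at which the feedthrough is invertible and no zero lies on the unit circle. All layers have as many channels as the plant. We prove that the sum of the log-moduli of the unstable zeros is stable under uniform approximation, with constants independent of the depth, state dimension and Lipschitz bounds of the model. If this sum differs between two such inputs, all cascades share a positive error floor. If it varies to first order with the equilibrium, the best error on inputs of small amplitude $R$ has order $R^2$, which the linearization already achieves. For small inputs we also characterize the approximable plants in two cases: two-factor models with any number of unstable zeros, and arbitrary cascades when the plant has one unstable zero. In both cases, approximability is equivalent to exact factorization.

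## I. Introduction

Inversion-based control of a non-minimum-phase plant usually starts by separating the part that can be stably inverted from the part that cannot. For linear plants this is done by inner-outer factorization. Zhang, Wang and Manchester [1], [2] proposed to learn a nonlinear version from data. Their outer factor is built from bi-Lipschitz recurrent equilibrium networks (BiLipRENs), and their inner factor is a linear all-pass system. They justify its linearity by the Mazur–Ulam theorem, since a surjective isometry must be affine.

That argument identifies the inner factor when a factorization exists. In this paper we ask whether one exists, even approximately, and whether it helps to alternate many nonlinear and all-pass layers. Consider the one-neuron plant

$$y_t=u_{t-1}-\tfrac14u_t-\tfrac14\max(u_t,0). \tag{1}$$

Its zero is at $2$ for positive inputs and at $4$ for negative inputs. On inputs bounded by $1$, an affine model has worst-case error $1/16$. We show that no cascade of scalar layers, of any depth, has worst-case error below $1/26$.

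### A. Zeros and Nonlinear Factorization

Nonlinear inner-outer factorizations with an energy-preserving nonlinear inner factor were developed in [3], [4]. With linear inner factors, the chain rule shows that the unstable zeros of a smooth cascade cannot move. This does not settle approximation, because uniform closeness gives no control of derivatives. Indeed, on every finite horizon, (1) is exactly one causal bi-Lipschitz layer.

The closest precedent for our method is due to Derpich, Müller and Østergaard [5]. They showed that a *linear* filter exhibits the entropy gain associated with its unstable zeros once a small random initial state or output disturbance is added. We prove a volume version of this effect that passes through nonlinear layers, and show that it survives uniform perturbations. Related entropy and volume arguments appear in [6], [7]. Our last theorem adapts Livšic's periodic-orbit argument [8] and its use in smooth conjugacy problems [9].

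### B. Approximation by Invertible Networks

Fading-memory systems can be uniformly approximated by linear dynamics followed by a static readout [10], but those models need not be invertible. For static invertible networks, both universality theorems [11] and topological obstructions [12] are known. The obstruction found here is dynamic. It occurs for scalar plants that are strictly monotone in the current input.

### C. Contributions

The results hold under the regularity assumptions of Section II.

- We prove a finite-horizon bound comparing the unstable zeros of a linear system with the all-pass layers of any cascade that approximates it (Theorem 1).
- We deduce an error floor for nonlinear plants whose product of unstable zero moduli moves, and find its order when the motion is of first order (Theorem 2 and Corollary 1).
- For small inputs, we characterize the plants approximable by two-factor models (Theorem 3), and the plants with one unstable zero approximable by any cascade (Theorem 4).

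**Notation.** Signals take values in $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the largest absolute entry (the *amplitude*) or the induced matrix norm. The first $T$ samples of $u$ form a point of $\mathbb R^{mT}$ with Euclidean norm $\|u\|_T$. A statement holds for *small* inputs if it holds below some positive amplitude. The letter $c$ denotes positive constants that may change between lines and never depend on the model.

## II. Preliminaries

The plant $G$ is the input-output operator of

$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),\qquad x_0=0, \tag{2}$$

with $x_t\in\mathbb R^n$ and $u_t,y_t\in\mathbb R^m$. We assume that $f,h$ are $C^2$ and vanish at the origin. We also assume *contraction*: two state trajectories with a common input satisfy $|x_t-x_t'|\le c\bar\alpha^t|x_0-x_0'|$ for a fixed $\bar\alpha<1$.

**Definition 1.** A linear system $H=(A,B,C,D)$ is *regular* if $A$ is Schur stable, $D$ is invertible, and $\hat A=A-BD^{-1}C$ has no eigenvalue on the unit circle. The eigenvalues $z_i$ of $\hat A$, with multiplicity, are its zeros. Its *index* is

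$$b(H)=\sum_{|z_i|>1}\log|z_i|.$$

By contraction, an $N$-periodic input $\bar u$ has a unique, attracting, periodic state response. Linearizing along it and grouping samples into blocks of $N$ gives a stable time-invariant system $H^{\bar u}$.

**Definition 2.** The periodic input $\bar u$ is *regular* if $H^{\bar u}$ is regular. Its index is $b(\bar u)=b(H^{\bar u})/N$.

**Definition 3.** An *outer layer* is a causal operator $F$ such that, for some $\nu\ge\mu>0$,

$$\mu\|u-v\|_T\le\|F(u)-F(v)\|_T\le\nu\|u-v\|_T\qquad\forall u,v,T.$$

An *all-pass layer* $O_k$ is an affine state-space system whose matrix $\begin{bmatrix}A_k&B_k\\C_k&D_k\end{bmatrix}$ is orthogonal. Its biases and initial state are arbitrary but fixed. A *cascade* is a composition

$$M=F_K\circ O_K\circ\cdots\circ F_1\circ O_1\circ F_0,\qquad K\ge0, \tag{3}$$

of such layers, each with $m$ inputs and outputs. We write $d$ for the total state dimension of the $O_k$, and

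$$L=\prod_k\max(\nu_k,1/\mu_k),\qquad b(M)=-\sum_k\log|\det D_k|\in[0,\infty].$$

Outer layers include the BiLipRENs and static orthogonal layers of [1]. They may also be nonsmooth, time-varying or infinite-dimensional. On each finite horizon an outer layer has closed range, and open range by invariance of domain. It is therefore a bijection with a causal inverse.

The best achievable error at amplitude $R$ is

$$E(R)=\inf_M\ \sup_{\|u\|_\infty\le R}\|M(u)-G(u)\|_\infty,$$

where $M$ ranges over all cascades.

We use two standard facts.

- **(F1)** A regular $H$ factors as $O\circ H_{\rm out}$, where $O$ is an all-pass layer and $H_{\rm out}$ is a linear outer layer. See [13] for orthogonal realizations.
- **(F2)** If the zero input is regular, then every small periodic input is regular, and $H^{\bar u}$ has the same number of unstable zeros. This is the persistence of exponential dichotomies under uniformly small perturbations [14, Sec. 7.6].

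## III. The Index under Uniform Approximation

In this section we estimate the volume of a set of outputs and terminal states in two ways. One estimate involves the index of the model, and the other the index of the target.

### A. Two Volume Formulas

Fix a horizon $T$ and let $Q=[-1,1]^{mT}$. Let $M_\xi$ be the cascade (3) with its all-pass layers started from $\xi\in\mathbb R^d$. Define $\Phi(\xi,u)=(\zeta,y)$, where $y=M_\xi(u)$ and $\zeta$ collects the all-pass states at time $T$. When $d=0$, a point has volume one.

**Lemma 1.** *The map $\Phi$ is a bijection of $\mathbb R^{d+mT}$, and $\Phi$ and $\Phi^{-1}$ are $L$-Lipschitz. If $b(M)<\infty$, then for every compact $\mathcal B\subset\mathbb R^d$,*

$$\operatorname{vol}\Phi(\mathcal B\times Q)=e^{Tb(M)}\int_{\mathcal B}\operatorname{vol}M_\xi(Q)\,d\xi. \tag{4}$$

*Proof.* Each time step of $O_k$ is an affine isometry acting on its state and one signal sample. Each $F_k$ acts on the signal alone. Composing these maps proves the first claim.

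If every $D_k$ is invertible, fix $y$ and invert the layers causally, starting from the output. The output of $O_k$ is determined by $y$ and $\xi_{k+1},\dots,\xi_K$. Hence

$$\zeta_k=(\hat A_k)^{T}\xi_k+v_k(y,\xi_{k+1},\dots,\xi_K),$$

where $v_k$ is continuous and $(\hat A_k)^T$ is the $T$th power of $\hat A_k=A_k-B_kD_k^{-1}C_k$. Orthogonality and the Schur complement formula give $|\det\hat A_k|=1/|\det D_k|$.

By Fubini's theorem, the triangular map $(\xi,y)\mapsto(\zeta,y)$ multiplies volume by $e^{Tb(M)}$. Applying it to $\{(\xi,y):\xi\in\mathcal B,\ y\in M_\xi(Q)\}$ gives (4). ∎

For a regular $H$ started from rest, put $\beta=\|D^{-1}\|_\infty$. Let $\gamma$ be the $\ell_\infty$ gain of its stable two-sided inverse, which is convolution with the Fourier coefficients of $H(e^{i\omega})^{-1}$.

**Lemma 2.** *Let $M'$ be a causal homeomorphism of $\mathbb R^{mT}$ with a causal inverse. If $\|M'(u)-Hu\|_\infty\le\varepsilon<1/\beta$ on $Q$, then*

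$$(1-\beta\varepsilon)^{mT}\le\frac{\operatorname{vol}M'(Q)}{|\det D|^T\operatorname{vol}Q}\le(1+\beta\varepsilon)^{mT}.$$

*Proof.* Fix attainable outputs $y_0,\dots,y_{t-1}$. They determine the earlier inputs. The attainable values of $y_t$ then form the image of $Q_1=[-1,1]^m$ under

$$u_t\mapsto y_*+Du_t+e(u_t),$$

where $y_*$ is fixed, $e$ is continuous and $\|e\|_\infty\le\varepsilon$. This image lies in $y_*+(1+\beta\varepsilon)DQ_1$.

It also contains $y_*+(1-\beta\varepsilon)DQ_1$. Indeed, for $v\in(1-\beta\varepsilon)Q_1$, the map $u_t\mapsto v-D^{-1}e(u_t)$ sends $Q_1$ into itself, so it has a fixed point by Brouwer's theorem. Fubini's theorem and induction on $t$ finish the proof. ∎

### B. Linear Targets

**Theorem 1.** *Let $H$ be regular, $T\ge2$ and $\varepsilon\max(\beta,\gamma)\le1/2$. Suppose a cascade satisfies $\|M(u)-Hu\|_\infty\le\varepsilon$ on the first $T$ samples, for all $u\in Q$. Then $b(M)<\infty$ and*

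$$m\log\frac{1-\gamma\varepsilon}{1+\beta\varepsilon}-\Delta_T\ \le\ b(M)-b(H)\ \le\ m\log\frac{1+\gamma\varepsilon}{1-\beta\varepsilon}+\Delta_T, \tag{5}$$

*where $\Delta_T=c(d+1)\log(LT)/T$ and $c$ depends only on $H$.*

*Remark 1.* If the error bound holds for all time, we may let $T\to\infty$. The bounds in (5) then involve no parameter of the model.

*Proof.* The Brouwer argument in Lemma 2 needs only continuity. At $t=0$ it shows that the possible values of $M(u)_0$ have positive volume. If some $D_k$ were singular, they would lie in a Lipschitz image of a proper affine subspace, which has volume zero. So $b(M)<\infty$.

*Step 1: the volume according to the model.* Put

$$s=\frac1{8T\max(1,\beta,\gamma)},\qquad\eta=\frac sL,\qquad r=\frac\eta{2L}.$$

Let $\mathcal B$ be the closed ball of radius $\eta$ about the actual initial state $\xi_0$, and let

$$V=\frac{\operatorname{vol}\Phi(\mathcal B\times Q)}{\operatorname{vol}\mathcal B\,\operatorname{vol}Q}.$$

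For $\xi\in\mathcal B$, the map $M_\xi$ is within $\varepsilon+s$ of $H$ on $Q$. Lemmas 1 and 2 give

$$(1-\beta(\varepsilon+s))^{mT}\le\frac{V}{e^{Tb(M)}|\det D|^T}\le(1+\beta(\varepsilon+s))^{mT}. \tag{6}$$

*Step 2: the periodic response of the target.* Let $\tilde Hu$ be one period of the steady-state response of $H$ to the $T$-periodic extension of $u$. The matrix $\tilde H$ is block circulant, with $\|\tilde H^{-1}\|_\infty\le\gamma$. Since $\det H(z)=\det D\,\det(zI-\hat A)/\det(zI-A)$,

$$|\det\tilde H|=\prod_{z^T=1}|\det H(z)|=|\det D|^T\prod_{i=1}^n\frac{|z_i^T-1|}{|\pi_i^T-1|},$$

where $\pi_i$ are the eigenvalues of $A$. Regularity therefore gives

$$c^{-1}\le\frac{|\det\tilde H|}{e^{Tb(H)}|\det D|^T}\le c. \tag{7}$$

For $u\in Q$, the difference $\tilde Hu-Hu$ is a free response $(CA^tx)_{t<T}$ with $|x|\le c$. Let $Z$ be the set of all free responses with this bound. It is symmetric, lies in a subspace of dimension at most $n$, and has Euclidean radius at most $c$. Thus $(c/\delta)^n$ Euclidean balls of radius $\delta\le1$ suffice to cover it.

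*Step 3: an upper bound.* The outputs in $\Phi(\mathcal B\times Q)$ lie in $\tilde HQ+(\varepsilon+s)Q+Z$. This set is covered by $(c/s)^n$ translates of $(1+\gamma(\varepsilon+2s))\tilde HQ$. The terminal states lie in a ball of radius $2L\sqrt{mT}$. Hence

$$V\le\Big(\frac{2L\sqrt{mT}}\eta\Big)^d\Big(\frac cs\Big)^n|\det\tilde H|\,(1+\gamma(\varepsilon+2s))^{mT}. \tag{8}$$

*Step 4: a lower bound.* Let $Q'=(1-s)Q$ and $v\in(1-s-\gamma\varepsilon)Q$. The map

$$u\mapsto v-\tilde H^{-1}(M(u)-Hu)$$

sends $Q'$ into itself. At a fixed point, $\tilde Hv=M(u)+(\tilde Hu-Hu)$. Therefore

$$(1-s-\gamma\varepsilon)\tilde HQ\subset M(Q')+Z.$$

Let $W$ be the closed Euclidean $r$-neighbourhood of $M(Q')$. The right-hand side is covered by $(c/r)^n$ translates of $W$.

Given $y\in W$, choose $u\in Q'$ with $|y-M(u)|\le r$, and write $\Phi(\xi_0,u)=(\zeta,M(u))$. If $|\zeta'-\zeta|\le r$, then $\Phi^{-1}(\zeta',y)$ is within $2Lr=\eta\le s$ of $(\xi_0,u)$. It therefore lies in $\mathcal B\times Q$. So the slice of $\Phi(\mathcal B\times Q)$ over each $y\in W$ contains a ball of radius $r$, and

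$$V\ge(2L)^{-d}\Big(\frac rc\Big)^n|\det\tilde H|\,(1-s-\gamma\varepsilon)^{mT}. \tag{9}$$

Compare (8) and (9) with (6), use (7), take logarithms and divide by $T$. The prefactors contribute at most $c(d+1)\log(LT)/T$. Replacing $s$ by zero in the remaining terms costs at most $c/T$. This proves (5). ∎

### C. Nonlinear Plants

**Lemma 3.** *Let $\bar u$ be a regular input of period $N$. There are $c,\delta_0>0$ such that every $0<\delta\le\delta_0$ has a waiting time $t_0$ with the following property. Let $T\ge2$. Suppose a cascade has error at most $\delta^2$ on the first $t_0+NT$ samples, for all inputs with $\|u-\bar u\|_\infty\le\delta$. Then*

$$|b(M)-b(\bar u)|\le c\delta+c(d+1)\frac{\log(LT)}T. \tag{10}$$

*The constants $c,\delta_0$ are uniform over constant inputs near a regular one.*

*Proof.* Apply $\bar u$ until a multiple $t_0$ of $N$ at which the state is within $\delta^2$ of its periodic response. Then apply $\bar u+\delta v$ with $\|v\|_\infty\le1$. Let $\bar y$ be the periodic output. By Taylor's theorem and exponential stability of the linearization, the subsequent output differs from $\bar y+\delta H^{\bar u}v$ by at most $c\delta^2$.

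Let $M'$ map $v$ to the samples of $(M(u)-\bar y)/\delta$ from time $t_0$ on, grouped in blocks of $N$. Fixing the past, translating, scaling all signals by a common factor, and grouping samples each preserve both types of layer, as well as $d$ and $L$. Grouping replaces $D_k$ by a block triangular matrix with $N$ diagonal copies of $D_k$.

Thus $M'$ is a cascade with $b(M')=Nb(M)$, and it is within $c\delta$ of $H^{\bar u}$. Theorem 1 gives (10). All constants used are locally bounded as a regular equilibrium varies. ∎

**Theorem 2.** *Suppose two regular periodic inputs of amplitude less than $R$ have different indices. Then $E(R)>0$. More precisely, there are $e_0,c>0$ such that every cascade makes an error larger than $e_0$, on some input of amplitude at most $R$, at some time*

$$t\le c(d+1)\log\big(L(d+2)\big).$$

*Proof.* Let $\Delta$ be the absolute difference of the indices. Choose $\delta$ so that Lemma 3 applies to both inputs within amplitude $R$, and the first term in (10) is less than $\Delta/4$. Take $T$ to be a sufficiently large constant multiple of $(d+1)\log(L(d+2))$, so that the second term is also less than $\Delta/4$. An error of at most $e_0=\delta^2$ would then put $b(M)$ at distance less than $\Delta/2$ from both indices. ∎

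**Corollary 1.** *Suppose the zero input is regular, and the index of constant inputs has a nonzero gradient at zero. Then $c^{-1}R^2\le E(R)\le cR^2$ for small $R$.*

*Proof.* The linearization is a cascade by (F1), and its error is $O(R^2)$. For the lower bound, there are two constant inputs of amplitude $R/2$ whose indices differ by at least $\kappa R$, with $\kappa>0$ fixed. Suppose a cascade has error at most $(\vartheta R)^2$, where $\vartheta\le1/2$. Lemma 3 with $\delta=\vartheta R$ and $T\to\infty$ gives $\kappa R\le2c\vartheta R$. This is false for a sufficiently small fixed $\vartheta$. ∎

*Remark 2.* For scalar plants with one unstable zero, the gradient condition is generic. Adding a multiple of $u^2$ to $h$ makes the feedthrough vary to first order with the equilibrium, and this moves a simple zero.

## IV. Plants That Admit a Factorization

We now turn to converses. Throughout this section the zero input is regular, and $H$ is the linearization there.

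### A. Small-Signal Estimates

Write $p=(p_0,p_1,\dots)=(u_t,u_{t-1},\dots)$ for an input history, with zeros before time $0$. Let

$$\sigma p=(p_1,p_2,\dots),\qquad|p|_\alpha=\sum_k\alpha^k|p_k|.$$

Let $X_R$ be the set of all sequences $p$ of amplitude at most $R$.

**Lemma 4.** *For some $\alpha<1$ and all small $R$, the output is $y_t=g(p)$, where $g$ is $C^1$ on $X_R$ and*

$$|(Dg(p)-Dg(p'))v|\le c\min\{\|p-p'\|_\infty|v|_\alpha,\ |p-p'|_\alpha\|v\|_\infty\}. \tag{11}$$

*In particular, $g-Dg(0)$ is $cR$-Lipschitz on $X_R$ for $|\cdot|_\alpha$. Only $C^2$ smoothness and stability of the linearization are needed.*

*Proof.* Choose a norm with $\|A\|<\alpha_0<1$. Small inputs keep the state in a ball of radius $cR$ on which $\|f_x\|\le\alpha_0$. Each $p\in X_R$ then determines a unique state history in this ball. The current state is $C^1$ in $p$ by the implicit function theorem, and is Lipschitz for $|\cdot|_{\alpha_0}$.

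Subtracting the variational equations at $p$ and $p'$ gives a recursion with contraction factor $\alpha_0$. It bounds the left side of (11) by

$$c\sum_k\alpha_0^k\,|\sigma^k(p-p')|_{\alpha_0}\,|\sigma^kv|_{\alpha_0}.$$

Bound either factor by a multiple of its amplitude, and use $(k+1)\alpha_0^k\le c\alpha^k$ for a fixed $\alpha\in(\alpha_0,1)$. ∎

We will use the following construction of outer layers. Suppose a function of small histories is $cR$-Lipschitz for some $|\cdot|_\rho$ with $\rho<1$. By Young's inequality, it defines a causal operator that is $cR/(1-\rho)$-Lipschitz for every $\|\cdot\|_T$. Saturating the input entries extends the operator to all signals with the same bound. If this bound is at most $1/2$, adding the identity gives an outer layer. It is strongly input-output monotone in the sense of [1].

### B. Two-Factor Models

We first treat the form $O\circ F$ used in [1], [2], with $F$ any outer layer. In this subsection, transforms use the variable $w=1/z$, so that $\hat y(w)=\sum_ty_tw^t$.

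**Theorem 3.** *If the zero input is regular, the following are equivalent.*

1. *On small inputs, $G$ is a uniform limit of models $O\circ F$.*
2. *For every small $u$, the function $H^{-1}\widehat{G(u)}$ has no pole in $|w|<1$.*
3. *On small inputs, $G$ equals a model $O\circ F$.*

*Proof.* Clearly 3) implies 1).

Assume 1), with models $M_j=O_j\circ F_j$ and errors $e_j\to0$. Lemma 3 gives $b(M_j)\to b(H)$. The transfer matrix $O_j(w)$ is contractive in the disc. Its determinant is a finite Blaschke product with $|\det O_j(0)|=e^{-b(M_j)}$. The signal $F_j(u)-F_j(0)$ grows at most polynomially. Hence the transform $Y_j$ of $M_j(u)-M_j(0)$ is $O_j$ times a holomorphic function.

We first show that the zeros of $\det O_j$ stay away from the circle. Let $w_0\ne0$ be such a zero, with $v^*O_j(w_0)=0$ and $|v|=1$. Then $v^*Y_j(w_0)=0$, so for $\|u\|_\infty\le\delta$,

$$|v^*H(w_0)\hat u(w_0)|\le\frac{c(e_j+\delta^2)}{1-|w_0|}.$$

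Apply this to the real and imaginary parts of $\delta(\bar w_0/|w_0|)^t$ in each channel. We obtain $|v^*H(w_0)|\le c(e_j/\delta+\delta)$. Since $H$ is invertible near the circle, choosing $\delta$ small confines these zeros, for large $j$, to a fixed disc $|w|\le r<1$. Their number is bounded because $b(M_j)$ is bounded.

Along a subsequence, $O_j\to O_\infty$ locally uniformly. The determinant of $O_\infty$ is a finite Blaschke product with $|\det O_\infty(0)|=e^{-b(H)}$. The holomorphic functions $O_j^{-1}Y_j$ converge uniformly on each circle of radius in $(r,1)$. By the maximum principle, $O_\infty^{-1}\widehat{G(u)}$ is holomorphic in the disc.

Taking $u$ to be an impulse of size $\delta$, dividing by $\delta$, and letting $\delta\to0$ shows in the same way that $O_\infty^{-1}H$ is holomorphic. So the zeros of $\det O_\infty$ are among those of $\det H$ in the disc, with multiplicity. The products of their moduli agree, so they are all of them. Thus $H^{-1}O_\infty$ is holomorphic, and 2) follows.

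Assume 2), and let $S=H^{-1}\circ(G-H)$, using the causal inverse of $H$. For small finitely supported $u$, the signal $G(u)$ decays exponentially. Then 2) and regularity give $S(u)\in\ell_2$. By Parseval's identity and Lemma 4, $S$ is $cR$-Lipschitz in $\ell_2$ on such inputs of amplitude at most $R$.

Causality extends this bound to every $\|\cdot\|_T$ and all inputs of that amplitude. For small $R$, saturating the input of $S$ makes $I+S$ an outer layer. Finally, (F1) gives $G=O\circ H_{\rm out}\circ(I+S)$ on small inputs. ∎

### C. Arbitrary Cascades with One Unstable Zero

For one unstable zero, the obstruction in Theorem 2 is locally the only one.

**Theorem 4.** *Suppose the zero input is regular and $H$ has exactly one unstable zero $\lambda$, counted with multiplicity. The following are equivalent.*

1. *$E(R)=0$ for some $R>0$.*
2. *$b(\bar u)=\log|\lambda|$ for every small periodic input $\bar u$.*
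3. *On small inputs, $G=F'\circ O\circ F$, where $O$ is a first-order all-pass layer and $F,F'$ are time-invariant outer layers.*

*Proof.* Clearly 3) implies 1). Theorem 2 and (F2) show that 1) implies 2). Now assume 2). Superscripts on signals denote channels.

*Step 1: normalization.* The zero $\lambda$ is real. Put $a=1/\lambda$ and $J(z)=\operatorname{diag}(z^{-1}-a,I_{m-1})$. Choose an orthogonal matrix $U$ whose first column lies in the kernel of $H$ at $z=\lambda$. Then $H_1=HUJ^{-1}$ is stable with a stable causal inverse, so it is an outer layer. The system $G'=H_1^{-1}\circ G\circ U$ has linearization $J$. Let $g$ be its output function from Lemma 4, and fix $\rho\in(\alpha,1)$.

*Step 2: histories with the same outputs.* Define

$$Y(p)=(g(\sigma^kp))_{k\ge0},\qquad\Gamma(p)=(p_0^1,Y(p)).$$

The equation $D\Gamma(0)p=(s,q)$ reads

$$p_0^1=s,\qquad p^1_{k+1}=ap^1_k+q^1_k,\qquad p^i_k=q^i_k\quad(i\ge2).$$

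Since $|a|<1$, its solution operator is bounded for both $\|\cdot\|_\infty$ and $|\cdot|_\rho$. Moreover,

$$\sum_k\rho^k|\sigma^kv|_\alpha\le\frac{|v|_\rho}{1-\alpha/\rho}. \tag{12}$$

By Lemma 4, $\Gamma-D\Gamma(0)$ is therefore $cR$-Lipschitz on $X_R$ in both norms. For small $R$, the contraction principle shows that $\Gamma$ is injective on $X_R$. It also gives a $C^1$ inverse $P(s,q)\in X_R$ for $(s,q)$ of small amplitude, which is $c$-Lipschitz in both norms.

Let $\tau(p)=D\Gamma(p)^{-1}(1,0)$. This vector spans the kernel of $DY(p)$ among bounded sequences, and $\partial_sP=\tau(P)$. The identity

$$\tau(p)-\tau(p')=D\Gamma(p)^{-1}\big(D\Gamma(p')-D\Gamma(p)\big)\tau(p'),$$

together with (11) and (12), shows that $\tau$ is $c$-Lipschitz for $|\cdot|_\rho$.

Put $a(p)=\tau(p)^1_1$. Then $a(0)=a$, and $\sigma\tau(p)$ lies in the kernel of $DY(\sigma p)$, so

$$\sigma\tau(p)=a(p)\,\tau(\sigma p). \tag{13}$$

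For small $R$, the function $\varphi(p)=\log(a(p)/a)$ is well defined and $c$-Lipschitz for $|\cdot|_\rho$, with $\varphi(0)=0$.

*Step 3: periodic histories.* Let $p\in X_R$ have period $N$, and let $\bar u$ be the corresponding periodic input of $G$. By (F2), $H^{\bar u}$ has one unstable zero $\Lambda$. By 2), $|\Lambda|=|\lambda|^N$.

The associated solution of the linearized inverse system has zero output and is bounded in the past. Its input is nonzero, because the forward linearization is stable. After multiplication by $U^\top$, this input history is therefore a nonzero multiple of $\tau(p)$. Hence $\sigma^N\tau(p)=\tau(p)/\Lambda$, and (13) gives

$$\sum_{k=0}^{N-1}\varphi(\sigma^kp)=0. \tag{14}$$

*Step 4: the Livšic argument.* Let $0^jp$ be the history $p$ followed in time by $j$ zero inputs. Define

$$\theta(p)=-\sum_{j\ge1}\varphi(0^jp).$$

Since $|0^jv|_\rho=\rho^j|v|_\rho$, the function $\theta$ is $c$-Lipschitz for $|\cdot|_\rho$, and $\theta(0)=0$.

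Suppose $p$ is supported on its first $l$ entries. Pad it with zeros to length $N$, repeat it periodically, and apply (14). The $N$ shifts of this periodic history are within $c\rho^{N-l}$, in $|\cdot|_\rho$, of the histories $\sigma^kp$ for $0\le k<l$ and $0^jp$ for $1\le j\le N-l$. Letting $N\to\infty$ gives $\theta(p)=\sum_{k\ge0}\varphi(\sigma^kp)$.

Thus $\varphi(p)=\theta(p)-\theta(\sigma p)$. Finitely supported histories are dense in $X_R$ for $|\cdot|_\rho$, so

$$e^{\theta(\sigma p)}a(p)=a\,e^{\theta(p)}\qquad\forall p\in X_R. \tag{15}$$

*Step 5: the factors.* Define

$$\Psi(s,q)=\int_0^se^{\theta(P(s',q))}ds',\qquad\psi(p)=\Psi(\Gamma(p)),\qquad\chi(q)=\Psi\big(P(0,q)^1_1,\sigma q\big).$$

We take arguments small enough that all these expressions are defined. Injectivity of $\Gamma$ gives $\sigma P(s,q)=P(P(s,q)^1_1,\sigma q)$. By (15),

$$\partial_s\Big[\Psi\big(P(s,q)^1_1,\sigma q\big)-a\Psi(s,q)\Big]=e^{\theta(\sigma P)}a(P)-ae^{\theta(P)}=0.$$

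Take $q=Y(p)$ and compare $s=p_0^1$ with $s=0$. This gives

$$\psi(\sigma p)-a\psi(p)=\chi(Y(p)). \tag{16}$$

With $p$ and $q$ the histories of $u$ and $y$ at time $t$, define

$$F_1(u)_t=(\psi(p),g^2(p),\dots,g^m(p)),\qquad F_2(y)_t=(\chi(q),y^2_t,\dots,y^m_t).$$

Then (16) says that $J\circ F_1=F_2\circ G'$ on small inputs.

It remains to extend $F_1$ and $F_2$ to outer layers. The function $\Psi(s,q)-s$ is $cR$-Lipschitz for $|s|+|q|_\rho$, because $|e^\theta-1|\le cR$, $|s|\le R$ and $\theta\circ P$ is $c$-Lipschitz. Also,

$$P(0,q)^1_1=q^1_0-(g-Dg(0))^1(P(0,q)).$$

Hence $\psi(p)-p^1_0$, $\chi(q)-q^1_0$ and $g^i(p)-p^i_0$ for $i\ge2$ are all $cR$-Lipschitz for $|\cdot|_\rho$. For small $R$, the construction after Lemma 4 gives the extensions.

Finally, $J=O\circ H_2$, where

$$O=\operatorname{diag}\Big(\frac{z^{-1}-a}{1-az^{-1}},I\Big),\qquad H_2=\operatorname{diag}(1-az^{-1},I).$$

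Thus $G=(H_1\circ F_2^{-1})\circ O\circ(H_2\circ F_1\circ U^\top)$ on small inputs. ∎

*Remark 3.* A parallel connection removes the obstruction locally, for any number of zeros. Write $H=O\circ H_{\rm out}$. Let $S=(G-H)\circ\operatorname{sat}_R\circ H_{\rm out}^{-1}$, where $\operatorname{sat}_R$ saturates each entry at a small level $R$. Then $G=(O+S)\circ H_{\rm out}$ on inputs of amplitude at most $R$, and $S$ is causal and $cR$-Lipschitz by Lemma 4. On two-sided $\ell_2$ signals, $O+S$ is inverted by the contracting iteration $v\leftarrow O^{-1}(y-S(v))$, which uses the anti-causal inverse of $O$.

## V. Examples

### A. An Explicit Error Floor

The plant (1) is not $C^2$, but it is exactly linear on inputs in $[0,1]$ and on inputs in $[-1,0]$. There it equals $H=z^{-1}-a$, with $a=1/2$ and $a=1/4$ respectively. For this system,

$$b(H)=\log(1/a),\qquad\beta=1/a,\qquad\gamma=1/(1-a).$$

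Suppose a cascade has error at most $1/26$ on inputs bounded by $1$. Apply the midpoint of either interval for one step, and rescale as in Lemma 3. Theorem 1 applies with $\varepsilon=1/13$ and $T\to\infty$. The two intervals give

$$e^{b(M)}\le\frac{30}{11}<2.73,\qquad e^{b(M)}\ge\frac{140}{51}>2.74,$$

a contradiction. The affine cascade $y_t=u_{t-1}-\frac38u_t-\frac1{16}$ has error $1/16$. Therefore

$$\tfrac1{26}\le E(1)\le\tfrac1{16}.$$

### B. The Role of the Horizon

Delete the term $u_{t-1}$ from (1) whenever $N$ divides $t$. Within each block, $|\Delta u_t|\le4(|\Delta y_t|+|\Delta u_{t-1}|)$, and the last term is absent at the start of the block. The result is a single time-varying outer layer with $L\le4^{N+1}$. It is exact for the first $N$ samples, and its mean-square error on inputs bounded by $1$ is at most $1/N$.

Conversely, Theorem 1 forces any outer layer to make an error of fixed size on this plant within $c\log(2L)$ steps. So the logarithmic dependence on $L$ is sharp here. The example also shows that a small mean-square loss can conceal the error floor.

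### C. The Two Characterizations

The plant $y_t=u_{t-1}-\frac12u_t+(u_t-u_{t-1})^3$ has its zero at $2$ at every equilibrium. Along the input $(s,-s,s,\dots)$, for small $s\neq0$, its index is

$$\log\frac{1-12s^2}{1/2-12s^2}\ne\log2.$$

Hence $E(R)>0$ for every $R>0$. Periodic inputs cannot be replaced by equilibria in Theorem 4.

The plant $y_t=v_t+(v_t)^2$, with $v_t=u_{t-1}-\frac12u_t$, is a cascade on small inputs. Its response to an impulse of size $s$ has transform $3s^2/4\ne0$ at the zero $w=1/2$. By Theorem 3, it is not a uniform limit of two-factor models. An outer layer after the all-pass layer therefore strictly enlarges the approximable class.

## VI. Conclusions

For square, contracting $C^2$ plants, uniform approximation by cascades of causal bi-Lipschitz and linear all-pass layers forces the index to agree along all regular periodic inputs strictly inside the input range. When the index varies to first order at a regular equilibrium, depth improves on the linearization by at most a constant factor for small inputs. For small inputs about a regular equilibrium, approximability is equivalent to exact factorization for two-factor models, and for all cascades when there is one unstable zero.

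We have not determined whether a constant index suffices for arbitrary cascades when there are several unstable zeros. Plants with singular feedthrough, including the delay example of [1], are outside our assumptions. The factors in Theorems 3 and 4 are general outer layers, and we do not claim that they have finite BiLipREN realizations.
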